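# Wasserstein Posterior Sampling from O(log D) Discrete Diffusion Draws

Claude

*Autonomous unpublished manuscript*

### Low-entropy mixtures of attractive priors under coordinatewise monotone measurements

## Abstract

We ask when a pretrained discrete diffusion model can provably sample a posterior in polynomial time, even if the prior has exponentially many modes. We consider priors on $[N]^D$ that are mixtures of attractive (log-supermodular) distributions, at any temperature and with any interaction structure. The measurement is random inpainting or invertible coordinatewise noise with monotone likelihood ratio.

For every fixed alphabet, channel and $\varepsilon>0$, there is $\kappa>0$ such that, if the mixing weights have entropy at most $\kappa D$, then $O(\log D)$ draws from the diffusion model suffice to sample the posterior. The error is at most $\varepsilon$ in normalized Hamming–Wasserstein distance, on average over model-generated measurements. All draws use one input, and the model needs only constant average accuracy on its training distribution. The constants are triply exponential in a power of $1/\varepsilon$.

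We also prove that the logarithm is necessary for reusable samplers, and that annealed split Gibbs sampling can need exponentially many iterations on this class.

## 1 Introduction

A plug-and-play sampler receives a diffusion model for a prior $p(x)$ and a measurement $y$, and must sample $p(x\mid y)$ without retraining. Chu et al. [1] proposed such a sampler for discrete data, called SGDD. It alternates likelihood steps and denoising steps while lowering the noise level.

Their theorem bounds an averaged Fisher information at a fixed noise level. Such a bound does not exclude a chain trapped in the wrong mode, although multimodal priors are the main reason to use diffusion models. Some assumption is needed, since posterior sampling with arbitrary diffusion priors is intractable [2]. The question is whether a large class of multimodal priors admits a provably efficient method.

In this paper, we identify such a class. Its members combine an arbitrary latent label of entropy at most $\kappa D$ with arbitrary attractive interactions given the label. For coordinatewise monotone measurements, we split the *measurement* into two conditionally independent parts. The first looks exactly like a training input, and the diffusion model denoises it $O(\log D)$ times. The second is used to reweight these draws locally, on neighborhoods found from the draws themselves. Shared randomness then joins the local posteriors into one sample.

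Theorem 1 shows that, on average over model-generated measurements, the output can be coupled with an exact posterior sample so that they differ in at most $\varepsilon D$ coordinates. We assume no mixing bound, log-concavity or bounded degree, and no accuracy away from the training distribution. To our knowledge, no earlier polynomial-time guarantee covers this class.

We complement the theorem with three limits. Annealed SGDD fails for exponentially long on one attractive prior, even with exact steps. A sampler that can be reused without further calls, as ours can, needs $\Omega(\log D)$ draws. Finally, the entropy bound cannot be dropped, and Wasserstein distance cannot be replaced by total variation.

## 2 Preliminaries

### 2.1 Discrete Diffusion Models

Channels are row-stochastic matrices, applied independently at each coordinate. At noise level $\eta$, the uniform forward process applies
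$$K_\rho=\rho I+(1-\rho)\mathbf 1\mathbf 1^T/N,\qquad \rho=e^{-\eta}.$$
Let $Z$ be its output on $X\sim p$. Running the exact reverse process from $z$ samples $p(\cdot\mid Z=z)$. This is the *prior step* of [1], and we call one such run a *draw*. We write $q(\cdot\mid z)$ for the law produced by the learned and discretized model.

We measure error by the normalized Hamming–Wasserstein distance
$$\bar d(\mu,\nu)=\min_{X\sim\mu,\;X'\sim\nu}\ \frac1D\sum_{i=1}^D\Pr(X_i\ne X_i').$$
It is convex, is at most the total variation distance $\mathsf{TV}$, and does not increase under coordinatewise channels.

### 2.2 Attractive Priors and Monotone Measurements

A law $\mu$ on a product of finite ordered sets is **attractive**, or MTP₂ [3], if
$$\mu(x\vee x')\,\mu(x\wedge x')\ge\mu(x)\,\mu(x')\qquad\text{for all }x,x'.$$
Here $\vee$ and $\wedge$ are the coordinatewise maximum and minimum. Zeros are allowed. Examples include product laws, ferromagnetic Ising models with arbitrary graphs and fields, anisotropic total-variation image priors, and all their marginals.

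We consider mixtures $p=\sum_\theta w_\theta p_\theta$ of such laws. For instance, an arbitrary neural network may map a discrete code $\theta$ to the parameters of a product law or a ferromagnet.

A channel is **TP₂** if its matrix, viewed as a function of two ordered variables, satisfies the same inequality. A **monotone channel** $W$ consists of a TP₂ channel $V:[N]\to[m]$ of rank $N$, followed by an independent erasure with probability $1-\delta<1$. Taking $V=I$ gives random inpainting. For $N=2$, every finite channel with two distinct rows is monotone once its outputs are sorted by likelihood ratio.

### 2.3 Diffusion Posterior Sampling Methods

**Variable splitting** methods include SGDD [1] and its continuous predecessor [4]. Both analyses give stationarity bounds in Fisher information.

**Methods with polynomial guarantees** in continuous spaces use conditions such as log-concavity of a transformed posterior [5], or global or local log-concavity of the prior [6].

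**Particle methods** that weight whole configurations generally degenerate in high dimension. Rebeschini and van Handel [7] avoid this by local weighting, assuming a known geometry and weak interactions. We borrow local weighting from that literature, but derive locality from the observation itself. Degrading an input before denoising it also appears in SDEdit [8].

**Methods for explicit models** assume access to the weights. Sampling ferromagnets with arbitrary fields in total variation is as hard as approximately counting bipartite independent sets [9]. Liu and Yin [10] sample a single positive Boolean attractive law in total variation in time $\exp(\widetilde O(D^{1/3}))$. El Alaoui and Montanari [11] obtain optimal local estimation on amenable graphs. Our components may live on expanders, and their mixture need not be attractive or efficiently evaluable.

## 3 Method

### 3.1 Splitting the Measurement

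Let $Y$ be the output of $W$ on $X$. Lemma 1 constructs a coordinatewise randomization $Y\mapsto(Y',Z)$ whose joint law with $X$ is that of
$$Z\ \xleftarrow{\ K_\rho\ }\ X\ \xrightarrow{\ Q\ }\ \widetilde X\ \xrightarrow{\ W'\ }\ Y'.\tag{1}$$
The two branches are independent given $X$. The channel $Q$ is TP₂, strictly positive and close to the identity. The channel $W'$ is monotone, and $Y'$ equals $Y$ at most coordinates.

### 3.2 Prior Step with Discrete Diffusion Models

We take $M$ independent draws from $q(\cdot\mid Z)$ and pass each through $Q$. Let $\hat\mu$ be the empirical law of these *particles*, and put $\hat C_{ij}=N^{-2}\operatorname{Cov}_{\hat\mu}(x_i,x_j)$.

Join $i\neq j$ by an edge if $|\hat C_{ij}|\ge\tau/2$. Let $J_i$ be the ball of radius two around $i$ in this graph. If the ball has more than $r$ vertices, set $J_i=\{i\}$ instead.

### 3.3 Likelihood Sampling Step

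For each $i$, form the local posterior
$$\hat\pi_i(x_{J_i})\ \propto\ \hat\mu_{J_i}(x_{J_i})\prod_{j\in J_i}W'(x_j,Y'_j),\tag{2}$$
where $\hat\mu_{J_i}$ is the marginal on $J_i$. If the right side vanishes identically, use any fixed law.

For a law $\nu$ on $[N]^J$ and $u\in(0,1)^J$, define the *sequential sampler* $x=\Phi^\nu(u)$ by
$$x_j=\min\{a:\ \nu(X_j\le a\mid X_{<j}=x_{<j})\ge u_j\},$$
taking $j\in J$ in increasing order. Uniform $u$ gives $x\sim\nu$. Every site runs this sampler on its own local posterior, with the same uniforms as all other sites, and keeps only its own coordinate.

### 3.4 Overall Algorithm

> **Algorithm 1: Local Recombination**
>
> **Require:** model $q$, measurement $Y$, parameters $\tau,r,M$.
>
> 1. Split $Y$ into $(Y',Z)$.
> 2. Generate $M$ particles from $Z$ and compute the sets $J_i$.
> 3. Compute the local posteriors (2).
> 4. Draw $U$ uniformly from $(0,1)^D$.
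> 5. **Return** $\hat X$, where $\hat X_i=\Phi^{\hat\pi_i}(U_{J_i})_i$.

Let $\lambda$ be the law of $\hat X$ conditional on steps 1–3. Repeating steps 4–5 gives independent samples from $\lambda$ with no further draws.

### 3.5 Convergence of Local Recombination

**Theorem 1.** *Fix $N\ge2$, a monotone channel $W$ and $\varepsilon\in(0,1)$. There are a splitting (1) and positive constants $\tau,r,\kappa,C$, depending only on $(N,W,\varepsilon)$, such that the following holds for every $D$. Assume:*

1. *$p=\sum_\theta w_\theta p_\theta$ is a finite mixture with entropy $H(w)\le\kappa D$.*
2. *Each $p_\theta$ is attractive after reversing the symbol order on some set of coordinates, which may depend on $\theta$.*
3. *$\mathbb E\,\bar d\big(q(\cdot\mid Z),p(\cdot\mid Z)\big)\le\kappa$, where $Z$ is the output of $K_\rho$ on $X\sim p$.*

*Let $Y$ be the output of $W$ on $X\sim p$. Then Algorithm 1 with $M=\lceil C\log(D+1)\rceil$ satisfies*
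$$\mathbb E\,\bar d\big(\lambda,\ p(\cdot\mid Y)\big)\le\varepsilon.$$
*It uses $M$ parallel draws and $O(MD^2)$ other arithmetic operations.*

The algorithm is not given the components, their weights or their orientations.

The proof is in Appendix A. Its starting point is that $Z$ estimates the sum of the coordinates to within $O(\sqrt D)$. Given $Z$ and $\theta$, all covariances are nonnegative, so an average row of the covariance matrix has bounded sum. We convert this into locality of the sequential sampler. A transport inequality then shows that most small marginals of $p(\cdot\mid Z)$ are close to those of the true component, even when $\theta$ cannot be identified.

## 4 Comparison with SGDD and Lower Bounds

The results of this section concern binary inpainting with exact draws. They are proved in Appendix B.

**Theorem 2 (annealing can select the wrong mode).** *Let $P_a$ be the law of $D$ independent signs with mean $a$. Take the attractive prior $p=\frac12P_{1/4}+\frac12P_{1/2}$, and reveal each coordinate with probability $1/10$. For every fixed $\eta_0\ge5$, there is $c>0$ such that the following holds for large $D$. Run SGDD with exact steps, any initial state, and any schedule that starts at $\eta_0$ and stays in $(0,\eta_0]$. After $K$ iterations, where $1\le K\le e^{cD}$, its expected $\bar d$ distance from the posterior is at least $0.05$.*

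This includes the geometric schedule of [1], which starts at $\eta_0=20$.

**Theorem 3 (limits of Theorem 1).** *Reveal each coordinate with probability $1/2$. Consider algorithms that access the prior only through draws, at adaptively chosen inputs and positive noise levels. There is $c>0$ such that, for large $D$:*

*(a) Suppose an algorithm makes $M$ draws and then returns a law $\lambda$, with $\mathbb E\,\bar d(\lambda,p(\cdot\mid Y))\le1/160$ for every attractive $p$. If $D$ is even, then $M\ge\frac1{20}\log_2D-3$.*

*(b) Every sampler making at most $e^{cD}$ draws has expected $\bar d$ error at least $0.2$ on some mixture of $2^{\lceil0.4D\rceil}$ point masses.*

*(c) For fixed $a\in(0,1)$, every sampler making at most $e^{cD^a}$ draws has expected total variation error at least $1/2$ on some mixture of point masses with $H(w)\le D^a$.*

Parts (b) and (c) only delimit the hypotheses. They follow the coding idea of [2] and the random-codebook arguments of [12, 13].

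## 5 Conclusion

For low-entropy mixtures of attractive priors, a weak noisy copy of the signal resolves the global ambiguity, and the remaining uncertainty is local at most coordinates. Logarithmically many diffusion draws then suffice for Wasserstein posterior sampling under model-generated monotone measurements. Annealed split Gibbs sampling can take exponential time on the same problems.

## A Theory

**Notations.** We write $\mathcal L(\cdot\mid\cdot)$ for a conditional law and $h$ for binary entropy. For an attractive $\mu$, set
$$C_{ij}=N^{-2}\operatorname{Cov}_\mu(x_i,x_j)\ge0,\qquad R_i=\sum_jC_{ij},\qquad \mathcal N_\tau(i)=\{i\}\cup\{j:C_{ij}\ge\tau\}.$$
Call $\mu$ *$b$-soft*, for $b>0$, if it has full support and $\mu(x_j=a\mid x_{-j})\ge b$ always.

We also use
$$\Delta_r(\mu,\nu)=\frac1D\max\sum_k\mathsf{TV}(\mu_{A_k},\nu_{A_k}),$$
where the maximum is over families of disjoint sets of size at most $r$. This is a convex pseudometric. It is at most $\bar d$ and does not increase under coordinatewise channels.

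**Standard facts.**

- **(F1)** Attractiveness is preserved by marginalization, conditioning on coordinates, and multiplication by single-site or TP₂ factors. Under an attractive law, increasing functions are nonnegatively correlated, and their conditional expectations given some coordinates are increasing on the support [3, 14]. In particular, $\Phi^\mu$ is increasing in $u$.
- **(F2)** If $\mu$ is a product law, then $\bar d(\nu,\mu)\le\sqrt{\mathsf{KL}(\nu\|\mu)/(2D)}$ [15].
- **(F3)** The Walsh coefficients of a bounded function $g$ of countably many fair bits satisfy $\sum_S3^{-|S|}\hat g(S)^2\le\|g\|_{4/3}^2$ [16].

**Orientation.** Reversing both the input and output orders of a channel preserves TP₂. Reversing coordinate $j$ leaves $|\hat C|$ unchanged and, almost surely, only replaces $U_j$ by $1-U_j$ in the sequential sampler. After conditioning on $\theta$, we may therefore work in the orientation where $p_\theta$ is attractive. The TP₂ channels may then depend on the site.

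### A.1 Lemmas

**Lemma 1 (splitting).** *There is $\Lambda=\Lambda(W)$ such that, for every small $\beta>0$, some coordinatewise randomization of $Y$ realizes (1) with $0<\rho<1$ and the following properties:*

- *$Q$ is positive and TP₂, $Q(a,a)\ge1-\beta$, and $W'$ is monotone.*
- *$\Pr(Y_j'\ne Y_j\mid X_j)\le\beta$.*
- *Some $g$ with $\max g-\min g\le\Lambda$ satisfies $\mathbb E[g(Y'_j)\mid X_j]=X_j$.*

*Proof.* For $0<t<1$, the channel $\Gamma_t(a,a')\propto t^{|a-a'|}$ is positive and TP₂. It tends to the identity as $t\to0$.

Fix a small $s>0$. On an erased input, output an erased $y'$ and a uniform $z$. On other inputs, first consider the following kernel $G_0$: erase with probability $s$, otherwise apply $\Gamma_s$, and choose $z$ independently and uniformly. All entries of $G_0$ are positive. The resulting channel $W'$ from $x$ to $y'$ is $V\Gamma_s$ followed by erasure, so it is monotone for small $s$.

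Put $Q=\Gamma_t$, $\rho=t$, and
$$T_t(x;y',z)=(QW')(x,y')\,K_t(x,z).$$
The procedure above realizes $T_0$. Choose a right inverse $V^+$ of $V$, and replace $G_0$ by
$$G=G_0+\delta^{-1}V^+(T_t-T_0).$$
The rows of $T_t-T_0$ sum to zero, so $G$ is stochastic for small $t$. Since $\delta V(G-G_0)=T_t-T_0$, the new procedure realizes $T_t$, which is (1).

Taking $s$ and then $t$ small gives the first two properties. The matrix $QW'$ tends to the rank-$N$ matrix $W$. It therefore has a uniformly bounded right inverse, which gives $g$. ∎

The next lemma says that concentration of one linear statistic controls the whole posterior. Its entropy comparison follows the transport proofs of the four functions theorem [17, 18].

**Lemma 2 (transport).** *Let $(\theta,X)$ be a finite mixture satisfying assumption 2. Let $O$ be a coordinatewise observation of $X$ with $\mathbb E[g(O_j)\mid X_j]=X_j$ and $\max g-\min g\le\Lambda$. For every jointly distributed finite random variable $T$,*
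$$\mathbb E\,\bar d\big(\mathcal L(X\mid O,\theta,T),\ \mathcal L(X\mid O,\theta)\big)\le\Lambda\sqrt{I(X;T\mid O,\theta)/D}.$$

*Proof.* Call the two laws $\nu$ and $\mu$. Then $\nu\ll\mu$, and $\mu$ is attractive. For uniform $U$, let $A=\Phi^\mu(U)$ and $A'=\Phi^\nu(U)$. Let $\nu^+$ and $\nu^-$ be the laws of $A^+=A\vee A'$ and $A^-=A\wedge A'$.

Given $U_{<j}$, let $F,F'$ be the distribution functions of $A_j,A_j'$. Those of $A_j^+,A_j^-$ are $\min(F,F')$ and $\max(F,F')$. At each symbol, their two increments lie between the increments of $F,F'$ and have the same sum. Concavity of $-t\log t$ gives
$$H(A_j^+\mid U_{<j})+H(A_j^-\mid U_{<j})\ge H(A_j\mid A_{<j})+H(A'_j\mid A'_{<j}).$$
The prefixes $A^\pm_{<j}$ are functions of $U_{<j}$, so summing gives $H(\nu^+)+H(\nu^-)\ge H(\mu)+H(\nu)$. Also $\mu(A^+)\mu(A^-)\ge\mu(A)\mu(A')$. Hence
$$\mathsf{KL}(\nu^+\|\mu)+\mathsf{KL}(\nu^-\|\mu)\le\mathsf{KL}(\nu\|\mu).$$

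Let $S(x)=\sum_j(x_j-g(O_j))$, in the orientation of $\theta$. Then $D\,\bar d(\nu,\mu)\le\mathbb E_{\nu^+}S-\mathbb E_{\nu^-}S$. For $s>0$, the variational formula for relative entropy yields
$$sD\,\bar d(\nu,\mu)\le\mathsf{KL}(\nu\|\mu)+\log\mathbb E_\mu e^{sS}+\log\mathbb E_\mu e^{-sS}.$$
Given $(\theta,X)$, the terms of $S(X)$ are independent and centered. Taking expectations, Jensen's inequality and Hoeffding's lemma give
$$sD\,\mathbb E\,\bar d(\nu,\mu)\le I(X;T\mid O,\theta)+s^2\Lambda^2D/4.$$
Optimizing over $s$ finishes the proof. ∎

**Lemma 3 (the label is locally irrelevant).** *For all $N$, $\rho\in(0,1)$, $r$ and $s>0$, there is $\kappa>0$ such that assumptions 1 and 2 imply*
$$\mathbb E\,\Delta_r\big(\mathcal L(X\mid Z,\theta),\ p(\cdot\mid Z)\big)\le s.$$

*Proof.* Obtain $Z'$ from $Z$ through $K_{1-\alpha}$, where $0<\alpha\le1/2$. Draw $\theta'$ from $\mathcal L(\theta\mid Z)$, independently of everything else given $Z$. The law of $(\theta,\theta',Z,Z')$ is symmetric in the two labels. Define
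$$\mu_\theta=\mathcal L(X\mid Z,\theta),\qquad \mu'_\theta=\mathcal L(X\mid Z',\theta),\qquad \omega_\theta=\mathcal L(Z\mid Z',\theta).$$
Lemma 2 applies to $O=Z'$ with $\Lambda'=2N/\rho$. Taking $T=Z$ and bounding $H(Z\mid Z')$ by Fano's inequality gives
$$\mathbb E\,\bar d(\mu_\theta,\mu'_\theta)\le\Lambda'\sqrt{h(\alpha)+\alpha\log N}.\tag{3}$$

Given $Z'$, the channel $P$ from $X$ to $Z$ is a product that does not depend on $\theta$. Its factors are
$$P_j(x,z)=\frac{K_\rho(x,z)\,K_{1-\alpha}(z,Z'_j)}{K_{\rho(1-\alpha)}(x,Z'_j)},$$
and $\omega_\theta=\mu'_\theta P$.

Put $\nu=\mathcal L(X\mid Z',\theta,\theta')$ and $\omega=\mathcal L(Z\mid Z',\theta,\theta')$. Every conditional mutual information with $\theta'$ is at most $H(w)\le\kappa D$. Lemma 2 with $T=\theta'$ therefore gives $\mathbb E\,\bar d(\nu P,\omega_\theta)\le\Lambda'\sqrt\kappa$. Applying (F2) given $(X,Z',\theta,\theta')$, and then convexity, gives $\mathbb E\,\bar d(\omega,\nu P)\le\sqrt\kappa$. The same bounds hold with the labels exchanged, so
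$$\mathbb E\,\bar d(\omega_\theta,\omega_{\theta'})\le2(\Lambda'+1)\sqrt\kappa.\tag{4}$$

Each $P_j$ is $K_\rho$ multiplied on both sides by positive diagonal matrices, so it is invertible. Let $c_\alpha\ge1$ bound the norms of these finitely many inverses, acting on signed measures in $\ell_1$. Inverting at most $r$ factors gives
$$\Delta_r(\mu'_\theta,\mu'_{\theta'})\le c_\alpha^r\,\Delta_r(\omega_\theta,\omega_{\theta'}).$$
Combining this with (3) and (4),
$$\mathbb E\,\Delta_r(\mu_\theta,\mu_{\theta'})\le2\Lambda'\sqrt{h(\alpha)+\alpha\log N}+2c_\alpha^r(\Lambda'+1)\sqrt\kappa.$$
Choose $\alpha$ and then $\kappa$ to make this at most $s$. Since $p(\cdot\mid Z)=\mathbb E[\mu_{\theta'}\mid Z,\theta]$, convexity completes the proof. ∎

The next proof combines Friedgut's junta argument [19] with the digit encoding of [20] and the sequential encoding of Graham and Grimmett [21].

**Lemma 4 (locality).** *Let $X\sim\mu$, with $\mu$ attractive and $b$-soft. Let $O_1,\dots,O_n$ be conditionally independent TP₂ observations of sites $j(1),\dots,j(n)$, with each site used at most twice. Generate $O$ by its sequential sampler from uniforms $\xi$.*

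*Fix $i$ and $a$. Put $F(\xi)=\Pr(X_i>a\mid O)$ and $A=\{k:j(k)\in\mathcal N_\tau(i)\}$. Then*
$$\mathbb E\operatorname{Var}(F\mid\xi_A)\le R_i\,\psi(\tau),\qquad \psi(\tau):=\frac{2N^2}{b^2}\min_{d\in\mathbb N_{+}}\Big(\frac1d+3^d\,\frac{N\sqrt\tau}{b}\Big).$$
*In particular, $\psi(\tau)\to0$ as $\tau\to0$.*

*Proof.* The law of $(X,O)$ is attractive, so $F$ is increasing by (F1). We first bound
$$I_k=\mathbb E\big[\sup_{\xi_k}F-\inf_{\xi_k}F\big].$$
Fix $\xi_{<k}$. The supremum and infimum correspond to the largest and smallest possible values of $O_k$. Averaging each over $\xi_{>k}$ gives the corresponding value of $\Pr(X_i>a\mid O_{\le k})$.

Let $j=j(k)$, and let $O'$ consist of the observations before $k$ at sites other than $j$. Both values are averages of the increasing function $\varphi(s)=\Pr(X_i>a\mid O',X_j=s)$. Softness gives $\Pr(X_j=s\mid O')\ge b$ for all $s$. The two values thus differ by at most
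$$\varphi(N)-\varphi(1)\le b^{-2}\operatorname{Cov}(\mathbf 1_{X_i>a},X_j\mid O').$$
By (F1), the conditional means of $\mathbf 1_{X_i>a}$ and $X_j$ given $O'$ are nonnegatively correlated. The law of total covariance gives
$$I_k\le b^{-2}\operatorname{Cov}(\mathbf 1_{X_i>a},X_j)\le N^2b^{-2}C_{ij}.\tag{5}$$
Hence $I:=\sum_kI_k\le2N^2b^{-2}R_i$.

Now regard $F$ as a function of the binary digits of $\xi$. Let $g_{k,l}$ be half its change when digit $l$ of $\xi_k$ is flipped. That flip moves $\xi_k$ by $2^{-l}$, so monotonicity gives $\mathbb E|g_{k,l}|\le2^{-l}I_k$. Since $|g_{k,l}|\le1$,
$$\sum_S|S|\hat F(S)^2=\sum_{k,l}\|g_{k,l}\|_2^2\le I.$$
By (F3),
$$\sum_{S\ni(k,l),\ |S|\le d}\hat F(S)^2\le3^d\|g_{k,l}\|_{4/3}^2\le3^d(2^{-l}I_k)^{3/2}.$$
The quantity $\mathbb E\operatorname{Var}(F\mid\xi_A)$ is the Fourier weight of the sets containing a digit of some $\xi_k$ with $k\notin A$. Splitting at degree $d$ bounds it by $I/d+3^d\sum_{k\notin A}I_k^{3/2}$. Finally, (5) gives $I_k\le N^2b^{-2}\tau$ for $k\notin A$. ∎

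In the next two lemmas, $\mu$ is attractive and $b$-soft. The observation $Y'$ of $X\sim\mu$ is obtained through coordinatewise TP₂ channels and independent erasures. The vector $U$ is uniform and independent of $Y'$.

**Lemma 5 (local and global samplers agree).** *Let $J_0=\mathcal N_{\tau_0}(i)$. Suppose the fixed set $J$ contains $\mathcal N_\tau(j)$ for every $j\in J_0$. Then*
$$\Pr\Big(\Phi^{\mu(\cdot\mid Y')}(U)_i\ne\Phi^{\mu_J(\cdot\mid Y'_J)}(U_J)_i\Big)\le4NR_i\,\psi(\tau_0)+2N\sum_{j\in J_0}\sqrt{R_j\,\psi(\tau)}.$$

*Proof.* Condition on the erasure pattern. Realize $X$ as $\Phi^{\mu(\cdot\mid Y')}(U)$, and write $f(Y'_J,U_J)$ for the local output at $i$. For $j\in J$, define the global and local thresholds
$$t_{j,a}=\Pr(X_j\le a\mid Y',X_{<j}),\qquad t'_{j,a}=\Pr(X_j\le a\mid Y'_J,X_{J\cap[1,j)}).$$

*The thresholds are close on $J_0$.* Fix $j\in J_0$. Apply Lemma 4 to the observations $(Y',X_{<j})$, listing those at sites of $\mathcal N_\tau(j)$ first. Then $\mathbb E[F\mid\xi_A]$ is the posterior probability given these first observations. The threshold $t'_{j,a}$ uses an intermediate set of observations, so
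$$\mathbb E(t_{j,a}-t'_{j,a})^2\le R_j\psi(\tau).\tag{6}$$

*The global sample has a nearby local encoding.* Given $(X,Y')$, the $U_j$ are independent and uniform on the intervals $(t_{j,X_j-1},t_{j,X_j}]$. Independently for each $j\in J$, maximally couple $U_j$ with a variable $U'_j$ uniform on $(t'_{j,X_j-1},t'_{j,X_j}]$.

The lengths of the primed intervals multiply to $\mu_J(X_J\mid Y'_J)$. Hence $U'_J$ is uniform and independent of $Y'_J$. Also $X_i=f(Y'_J,U'_J)$.

Uniform laws on intervals $E,E'$ have total variation distance at most $|E\triangle E'|/|E|$. Averaging over $X_j$ and using (6) gives, for $j\in J_0$,
$$\Pr(U_j\ne U'_j)\le2\sum_a\mathbb E|t_{j,a}-t'_{j,a}|\le2N\sqrt{R_j\psi(\tau)}.\tag{7}$$

*The local output mostly ignores the other uniforms.* Apply Lemma 4, with threshold $\tau_0$, to the observations $Y'_J$ followed by $X_J$ in increasing order. Here $F=\mathbf 1_{f>a}$, so
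$$\mathbb E\operatorname{Var}(\mathbf 1_{f>a}\mid Y'_J,U_{J_0})\le R_i\psi(\tau_0).$$
Rounding the conditional mean gives a function of $(Y'_J,U_{J_0})$ that differs from $\mathbf 1_{f>a}$ with probability at most $2R_i\psi(\tau_0)$. The same holds with $U'$ in place of $U$.

If all these approximations are correct and $U_{J_0}=U'_{J_0}$, then $f(Y'_J,U_J)=f(Y'_J,U'_J)=X_i$. A union bound with (7) finishes the proof. ∎

**Lemma 6 (recombination from imperfect marginals).** *For all $N$, $b$, $\chi\ge1$ and $\epsilon\in(0,1)$, there are $\tau,r,\gamma,\zeta>0$ with the following property. Suppose $\sum_iR_i\le\chi D$. Let $\hat\mu$ be a fixed law, and suppose some set $B$ with $|B|\le\zeta D$ satisfies*
$$\mathsf{TV}(\hat\mu_A,\mu_A)\le\gamma\qquad\text{whenever }|A|\le r\text{ and }A\cap B=\emptyset.\tag{8}$$
*Then the law $\lambda$ built from $\hat\mu$ and $Y'$ in Algorithm 1 satisfies $\mathbb E\,\bar d(\lambda,\mu(\cdot\mid Y'))\le29\epsilon$.*

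*Proof.* Put $L_0=\chi/\epsilon$. Choose $\tau_0\le1$, and then $\tau\le\tau_0$, so that
$$4NL_0\,\psi(\tau_0)\le\epsilon,\qquad 4NL_0\,\tau_0^{-2}\sqrt{\chi\,\psi(\tau)}\le\epsilon.\tag{9}$$
Set $L_1=L_0^2/\tau^2$, $L_2=L_1^2/\tau^2$ and $\zeta=\chi/L_2$. Finally, set
$$r=\big\lceil(1+3L_1/\tau^2)(1+3L_2/\tau^2)\big\rceil,\qquad\gamma=\min\{\tau^2/6,\ \epsilon/(2Nr)\}.$$
Let $G_k=\{j\notin B:R_j\le L_k\}$ for $k=0,1,2$. Markov's inequality gives $|G_k^c|\le2\chi D/L_k$. By (8), $|\hat C_{ij}-C_{ij}|\le3\gamma\le\tau^2/2$ for $i,j\notin B$.

*Step 1: degree bounds.* Let $v$ be any vertex, possibly in $B$. Let $S\subseteq G_k$ be a set of its neighbors in the algorithm's graph. Apply Cauchy–Schwarz under $\hat\mu$ to $x_v$ and $\sum_{j\in S}\operatorname{sign}(\hat C_{vj})x_j$. Since $\hat C_{vv}\le1/4$,
$$(\tau|S|/2)^2\le\tfrac14\big(L_k|S|+3\gamma|S|^2\big).$$
Thus $|S|\le2L_k/\tau^2$. The same argument under $\mu$ gives
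$$|\{j\in G_k:C_{vj}\ge t\}|\le L_k/(4t^2)\qquad(t>0).\tag{10}$$
Let $\mathcal G$ be the algorithm's graph together with all edges satisfying $C_{ij}\ge\tau$. Every vertex has at most $3L_k/\tau^2$ $\mathcal G$-neighbors in $G_k$.

*Step 2: most neighborhoods are correct.* Put $S_2=G_2^c$. For $k=1,0$, let $S_k$ consist of $G_k^c$ and the vertices of $G_k$ with a $\mathcal G$-neighbor in $S_{k+1}$. Step 1 gives
$$|S_1|\le\frac{2\chi D}{L_1}+\frac{3L_1}{\tau^2}\cdot\frac{2\chi D}{L_2}=\frac{8\chi D}{L_1},\qquad |S_0|\le\frac{2\chi D}{L_0}+\frac{3L_0}{\tau^2}|S_1|\le26\epsilon D.$$

Fix $i\notin S_0$. Its neighbors lie in $G_1$, and their neighbors lie in $G_2$. Its radius-two ball in $\mathcal G$ therefore avoids $B$ and has at most $r$ vertices. Outside $B$, every edge of $\mathcal G$ belongs to the algorithm's graph. So this ball is $J_i$, and it satisfies the hypothesis of Lemma 5.

*Step 3: exact local marginals.* Sum the bound of Lemma 5 over $i\notin S_0$. By (10), each $j$ belongs to $\mathcal N_{\tau_0}(i)$ for at most $2L_0/\tau_0^2$ such $i$. Also $\sum_j\sqrt{R_j}\le D\sqrt\chi$. By (9), the sum is at most $2\epsilon D$.

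*Step 4: estimated local marginals.* Let $J=J_i$ with $i\notin S_0$. The laws of $(X_J,Y'_J)$ induced by $\mu$ and $\hat\mu$ are within $\gamma$ in total variation. For any two joint laws $P,P'$ and any versions of their conditionals, the triangle inequality gives
$$\mathbb E_{s\sim P}\,\mathsf{TV}\big(P(\cdot\mid s),P'(\cdot\mid s)\big)\le2\,\mathsf{TV}(P,P').$$
Along the path of the exact local sampler, each threshold thus has expected error at most $2\gamma$. Summing over the first site of disagreement, the exact and estimated local samplers differ with probability at most $2Nr\gamma\le\epsilon$.

Altogether, $\hat X$ differs from $\Phi^{\mu(\cdot\mid Y')}(U)$ in at most $29\epsilon D$ coordinates in expectation. ∎

### A.2 Proof of Theorem 1

Use Lemma 1 with $\beta$ small enough that
$$\beta+\Lambda\sqrt{h(\beta)+\beta\log m}\le\varepsilon/5.$$
Adjoin $\widetilde X$ as in (1), and put $\mu=\mathcal L(\widetilde X\mid Z,\theta)$. This law is attractive by (F1), and it is $b$-soft with $b=\min Q$. Given $(Z,\theta)$, the variable $Y'$ is the output of $W'$ on $\widetilde X\sim\mu$.

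*The cost of splitting.* The expected $\bar d$ distance between $\mu(\cdot\mid Y')$ and $\mathcal L(X\mid Y',Z,\theta)$ is at most $\beta$. Now apply Lemma 2 with $O=(Y',Z)$ and $T=Y$. Fano's inequality gives $H(Y\mid Y')\le D(h(\beta)+\beta\log m)$, so
$$\mathbb E\,\bar d\big(\mu(\cdot\mid Y'),\ \mathcal L(X\mid Y,\theta)\big)\le\varepsilon/5.\tag{11}$$

*The covariance bound.* Since $K_\rho$ is invertible, some $\tilde g$ satisfies $\mathbb E[\tilde g(Z_j)\mid X_j]=\mathbb E[\widetilde X_j\mid X_j]$. Given $(\theta,X)$, the differences $\widetilde X_j-\tilde g(Z_j)$ are independent, centered and bounded. In the orientation of $\theta$,
$$\mathbb E\sum_iR_i=N^{-2}\,\mathbb E\operatorname{Var}\Big(\sum_j\widetilde X_j\,\Big|\,Z,\theta\Big)\le N^{-2}\,\mathbb E\Big(\sum_j\big(\widetilde X_j-\tilde g(Z_j)\big)\Big)^2\le\chi_0D,$$
where $\chi_0\ge1$ depends only on $N,Q,\rho$. Put $\chi=5\chi_0/\varepsilon$. Then $\sum_iR_i\le\chi D$ except with probability $\varepsilon/5$. Take $\tau,r,\gamma,\zeta$ from Lemma 6 with $\epsilon=\varepsilon/145$.

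*The particle law.* Let $\tilde q$ be the law of a particle given $Z$. By Lemma 3, assumption 3 and contraction under $Q$, a sufficiently small $\kappa$ ensures
$$\mathbb E\,\Delta_r(\mu,\tilde q)\le\frac{\varepsilon\zeta\gamma}{10r}.$$
Choose a maximal disjoint family of sets $A$ with $|A|\le r$ and $\mathsf{TV}(\tilde q_A,\mu_A)>\gamma/2$. Its union $B$ has size at most $2rD\,\Delta_r(\mu,\tilde q)/\gamma$. So $|B|\le\zeta D$ except with probability $\varepsilon/5$. By maximality, every set of size at most $r$ outside $B$ has error at most $\gamma/2$.

*The empirical law.* By Hoeffding's inequality and a union bound,
$$\Pr\Big(\max_{|A|\le r}\mathsf{TV}(\hat\mu_A,\tilde q_A)>\gamma/2\Big)\le(D+1)^r\,2^{N^r}e^{-M\gamma^2/2}.$$
This is at most $\varepsilon/5$ when $C$ is large enough.

*Combining the bounds.* The hypotheses of Lemma 6 fail with probability at most $3\varepsilon/5$. Given $Z$, the particles are independent of $(\theta,Y')$. We may therefore apply the lemma conditionally on $(Z,\theta,\hat\mu)$. Since $\bar d\le1$,
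$$\mathbb E\,\bar d\big(\lambda,\mu(\cdot\mid Y')\big)\le4\varepsilon/5.$$
With (11), this gives $\mathbb E\,\bar d(\lambda,\mathcal L(X\mid Y,\theta))\le\varepsilon$. Given $Y$, the law $\lambda$ is independent of $\theta$. Averaging over $\theta$ and using convexity proves the error bound.

Computing $\hat C$ takes $O(MD^2)$ operations. Once the graph is built, each truncated ball and local sampler takes $O(M)$ operations, with constants depending on $N$ and $r$. ∎

## B Proofs of the Lower Bounds

### B.1 Proof of Theorem 2

The function $\log p$ is convex in $\sum_ix_i$, so $p$ is attractive. Let $S$ be the revealed set. With probability at least $1/2-o(1)$, the numbers $|S|/D$ and $D^{-1}\sum_{i\in S}Y_i$ are within $10^{-4}$ of $0.1$ and $0.025$, respectively. Fix such a measurement. Its posterior gives weight $1-o(1)$ to $P_{1/4}$.

Write $\rho_k=e^{-\eta_k}\ge\rho_0$. The likelihood step sets $z_S=Y_S$ and applies $K_{\rho_k}$ to the other coordinates. Consider an auxiliary chain whose prior step always uses $P_{1/2}$.

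Its unrevealed coordinates evolve independently. Each iteration multiplies the deviation of a coordinate's mean from $1/2$ by
$$\frac{3\rho_k^2/4}{1-\rho_k^2/4}\in[0,\rho_k^2].$$
Since $\rho_0\le e^{-5}$, these means stay within $10^{-4}$ of $1/2$ from the first iteration onward.

Let $m_k$ be the average coordinate of $z^{(k)}$. We have $\mathbb E\,m_0\ge0.0249-\rho_0$, and $\mathbb E\,m_k\ge0.0249+0.44\rho_k$ for $k\ge1$. Both bounds exceed $0.015+0.4\rho_k$. By Hoeffding's inequality, $m_k\ge0.01+0.4\rho_k$ except with probability $e^{-\Omega(D)}$.

On this event, the log odds of $P_{1/2}$ against $P_{1/4}$ in the true prior step are
$$D\int_{\rho_k/4}^{\rho_k/2}\frac{m_k-s}{1-s^2}\,ds\ \ge\ \frac{D\rho_k}{400}+D\rho_k^2\Big(\frac{0.15^2}{2}-\frac43\cdot\frac{0.1^2}{2}\Big)\ \ge\ \frac{D\rho_0}{400}.$$
For small $c=c(\eta_0)$, the two chains can thus be coupled to agree for $e^{cD}$ iterations with probability $1-o(1)$.

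Comparing the means of the unrevealed coordinates gives $\bar d\ge0.8999\cdot0.2499/2-o(1)>0.11$. Averaging over measurements proves the claim. ∎

### B.2 Proof of Theorem 3

**(a)** Let $\sigma$ be a uniformly random perfect matching of $[D]$. Let $p_\sigma$ be uniform on the binary strings that are constant on each pair. This prior is attractive.

Fix the algorithm's internal randomness so that its error, averaged over $\sigma$, is at most $1/160$. Then $\lambda$ is a function of the transcript $T$ consisting of $Y$ and the draws. There are at most $3^D2^{MD}$ transcripts.

With probability at least $1/2$, we have $\bar d(\lambda,p_\sigma(\cdot\mid Y))\le1/80$. For each transcript where some matching has this property, choose one and call it $\sigma_T$. On this event, the posteriors for $\sigma$ and $\sigma_T$ are within $1/40$.

Consider a fully erased pair of $\sigma$ that is absent from $\sigma_T$. Under the first posterior it is uniform on $\{00,11\}$. Under the second, its bits are independent, and each is fixed or fair. The total variation distance on this pair is at least $1/2$. There are thus at most $D/20$ such pairs.

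With probability $1-o(1)$, at least $D/10$ pairs of $\sigma$ are fully erased. So $\sigma$ and $\sigma_T$ share at least $D/20$ pairs with probability at least $1/3$. A fixed matching shares that many pairs with $\sigma$ with probability at most $2^{D/2}(D/2)^{-D/20}$. Therefore
$$\tfrac13\le3^D\,2^{MD+D/2}\,(D/2)^{-D/20},$$
which gives (a).

**(b)** Let the prior be uniform on a list of $2^{\lceil0.4D\rceil}$ independent uniform strings. Call the entries other than the true signal $X$ *decoys*. With probability $1-o(1)$, both the revealed and erased sets have at least $0.49D$ coordinates, and no decoy matches $Y$. The posterior is then the point mass at $X$.

A Hamming ball of radius $0.2D$ contains at least $2^{0.12D}$ decoys in expectation. By Chernoff's inequality and a union bound, with probability $1-o(1)$ every such ball contains at least $2^{0.1D}$ decoys.

Run the algorithm with draws computed from the decoys alone. Its queries and output are independent of the erased bits of $X$. Each is therefore at distance at least $0.24D$ from $X$, except with probability $e^{-\Omega(D)}$.

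At such a query and any positive noise level, at least $2^{0.1D}$ decoys have at least the weight of $X$. A true draw can thus be coupled to equal the decoy draw except with probability $2^{-0.1D}$. For small $c$, the two runs agree with probability $1-o(1)$, and the output is at distance at least $0.24D$ from $X$. Averaging over the list gives a prior satisfying (b).

**(c)** Apply the construction in (b) to $\lceil D^a\rceil$ coordinates, and fix the others. The mixture entropy is at most $D^a$ for large $D$. With probability $1-o(1)$, the posterior is a point mass that the sampler misses. ∎

## C Discussions

**Limitations and future directions.** For fixed $N$ and $W$, the proof makes $1/\tau_0$ exponential in a power of $1/\varepsilon$. The neighborhood size $r$ is doubly exponential, and $C$ and $1/\kappa$ are triply exponential. Theorem 1 therefore describes scaling with dimension and does not supply practical parameters. We report no experiments.

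The guarantee averages over model-generated measurements. It does not cover arbitrary rewards, a fixed masked box, or the pairwise XOR and AND measurements of [1]. Better constants and measurements that couple coordinates remain open.
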